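# A Counting Proof for Constrained Robust Submodular Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust submodular partitioning asks for $m$ disjoint feasible blocks whose smallest value under a normalized monotone submodular function is as large as possible. For a matroid constraint on every block, Wang, Zhou, Lavania and Bilmes showed that Round-Robin Greedy has ratio $(1-e^{-1})/5$, up to a factor $1+\delta$ lost in guessing the optimum. We prove this theorem by sorting the elements of an optimal solution and counting how many a block can have missed. The proof is self-contained, and it needs no continuous relaxation, rounding or exchange mapping. For $\delta\le 0.97$ it removes the factor $1+\delta$. After a change of one constant in the algorithm, it gives the ratio $1/(4(1+\delta))$. We also give a one-case proof of their bound for Min-Block Greedy, which supplies the initial guess.

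## 1 Introduction

A submodular function can measure the diversity of a set of items. Maximizing the value of the worst block of a partition then makes every block diverse, while constraints on the blocks express requirements such as class balance. Wang et al. [1] analyze two algorithms for this problem, and we reprove both guarantees.

1. **Min-Block Greedy** ([1, Theorem 1]). Suppose the constraint is down-closed and single-block greedy has ratio $\alpha$ on every subset of the ground set. They obtain the ratio $\alpha/(\alpha m+1)$. Our Theorem 1 gives the slightly better $\alpha/(\alpha(m-1)+1)$.
2. **Round-Robin Greedy** ([1, Theorem 2]). Their main result is the constant ratio $(1-e^{-1})/5$ under any matroid. Their statement omits a factor $1/(1+\delta)$, which their proof makes negligible by taking $\delta$ small. Our Theorem 2 gives their bound with this factor for every $\delta>0$, and without it for $\delta\le0.97$. The algorithm and running time are unchanged.

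The round-robin analysis rests on one observation. With $q$ blocks, fewer than $q+(2q-1)k$ elements of $q$ disjoint independent sets are out of a block's reach after it has had $k$ turns. So any that many of them include one that the block can take next.

## 2 Related Work

Wei et al. [2] proved the ratio $1/m$ for unconstrained Min-Block Greedy. Barman and Krishnamurthy [3] analyzed unconstrained round-robin, after setting large singletons aside, by means of the multilinear extension. The proof in [1] extends that approach. It compares each block with a continuous greedy solution, splits that solution in two, bounds one part by pipage rounding, and bounds the other by a telescoping sum of expectations.

The closest work is by Amanatidis et al. [4]. They analyze round-robin combinatorially for agents with different objectives and $p$-system constraints. For monotone objectives they obtain a $1/(2p+5)$ fraction of the feasible maximin share, which is $1/7$ for matroids. They divide the missed elements into those taken by others and those made infeasible, and **the two counts in our Lemma 1 are the ones they use**. Their analysis builds an item-to-item mapping by induction, passes through a notion of robust instance, and computes a proxy for the share. Our simplification is to apply the counts directly to a single sorted list. No mapping has to be built, and the same count covers the elements lost before a block's first turn. Comparing greedy choices with sorted prefixes is itself a classical device [5, 6].

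The pigeonhole step in Theorem 1 is the argument that envy-freeness up to one item implies a $1/m$ maximin share for subadditive valuations; see Feige and Fine [7, Proposition 1.7]. Boehmer [8] obtains the ratio $2/5$ without constraints, using a different algorithm. For matroid constraints on the blocks, he gives an algorithm that estimates the optimal value.

## 3 Preliminaries and Formulation

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular, with $f(\emptyset)=0$ and $|V|=n$. Write $f(v)=f(\{v\})$ and $f(v|S)=f(S+v)-f(S)$. We use three elementary facts: $f(v|S)$ is nonincreasing in $S$, $f$ is subadditive, and

$$f(O)\le f(A)+\sum_{u\in O\setminus A}f(u|A)\qquad\text{for all }O,A\subseteq V. \tag{1}$$

Given a down-closed family $\mathcal C$ of feasible sets, the problem is

$$OPT=\max\Big\{\min_{j\in[m]}f(A_j)\;:\;A_1,\dots,A_m\in\mathcal C\text{ pairwise disjoint}\Big\}. \tag{2}$$

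Elements may be left unallocated. Fix optimal blocks $O_1,\dots,O_m$. We delete all elements that are infeasible as singletons, and assume $m\le n$, since otherwise $OPT=0$. Time is measured in calls to the value and feasibility oracles.

When $\mathcal C$ is a matroid, its members are called independent. The only further property we need is *augmentation*: if $S,T$ are independent and $|T|>|S|$, then $S+u$ is independent for some $u\in T\setminus S$.

## 4 Min-Block Greedy Based Algorithm

A greedy step for a block $A$ chooses an element of highest score among the unallocated $v$ with $A+v\in\mathcal C$. The score is $f(v|A)$, or gain per unit cost for a knapsack constraint.

> **Algorithm 1: Constrained Min-Block Greedy** (Alg. 3 of [1])
>
> Start with $R=V$ and $m$ empty active blocks. While some block is active, give a turn to an active block $A$ of least value:
>
> 1. If $A+v\in\mathcal C$ for some $v\in R$, move the element chosen by the greedy step from $R$ to $A$.
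> 2. Otherwise, let $a$ be a most valuable singleton of $A\cup R$. If $f(a)\ge f(A)$, replace $A$ by $\{a\}$ and remove $a$ from $R$; discarded elements do not return to $R$. In either case, deactivate the block.

*Single-block greedy* on $U\subseteq V$ means this algorithm with $m=1$ and ground set $U$. It *has ratio $\alpha$* if, for every $U$ and every way of breaking ties, it attains at least $\alpha\max\{f(S):S\subseteq U,\ S\in\mathcal C\}$. This is the form in which [1, Eq. (14)] uses the hypothesis.

**Theorem 1 (Min-Block Greedy).** *If $\mathcal C$ is down-closed and single-block greedy has ratio $\alpha>0$, then Algorithm 1 runs in time $O(n^2)$ and returns blocks with*

$$\min_j f(A_j)\ \ge\ \frac{OPT}{m-1+1/\alpha}\ \ge\ \frac{\alpha}{\alpha m+1}\,OPT.$$

*Proof.* Fix a block, let $\mu$ be its final value, and pause the algorithm at the start of its last turn. Let $U$ consist of its current elements together with $R$. Its choices all lie in $U$, and each was best among a set containing all feasible choices from $U$. Its history is therefore a run of single-block greedy on $U$, so every feasible subset of $U$ has value at most $\mu/\alpha$.

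For each other block $j$ that has taken anything from $R$ so far, let $B_j$ be all that it has taken, and let $e_j$ be the last such element. On the turn when it took $e_j$, block $j$ held $B_j-e_j$ and was an active block of least value. Our block was active then, and block values never decrease. Hence $f(B_j-e_j)\le\mu$.

There are at most $m-1$ elements $e_j$, so some optimal block $O$ avoids them all. Since $V=U\cup\bigcup_jB_j$,

$$OPT\le f(O)\le f(O\cap U)+\sum_j f(B_j-e_j)\le \frac{\mu}{\alpha}+(m-1)\mu .$$

Each turn shrinks $R$ or deactivates a block, so there are at most $n+m\le2n$ turns, each costing $O(n)$. □

## 5 Round-Robin Greedy Based Algorithm

From now on $\mathcal C$ is a matroid. The procedure $RR(W,q)$ starts with $q$ empty blocks, which take turns in a fixed cyclic order. On its turn, a block adds an unallocated element of $W$ of largest marginal gain among those that keep it independent. If there is none, it passes. A block that passes once will always pass, so the implementation drops it. There are then at most $n+q$ turns, and the time is $O(n^2)$.

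### 5.1 The Counting Argument

**Lemma 1 (Round-Robin with Small Singletons).** *Suppose $f(v)\le\theta$ for all $v\in W$, where $\theta\ge0$, and let $T_1,\dots,T_q\subseteq W$ be disjoint independent sets. Every block $A$ returned by $RR(W,q)$ satisfies*

$$\sum_{j=1}^q f(T_j)\le(q-1)\,\theta+(3q-1)\,f(A). \tag{3}$$

*Proof.* Let $S_k$ be the content of this block after $k$ turns, counting passes, and let $g_k=f(S_k)-f(S_{k-1})$. Then $\sum_{k\ge1}g_k=f(A)$. List the elements of $\bigcup_jT_j\setminus A$ as $u_1,u_2,\dots$ in nonincreasing order of $w_i=f(u_i|A)$.

Fix $k\ge0$ and consider the block's turn $k+1$. A listed element $u$ can be out of reach for only two reasons.

- Another block holds $u$. This accounts for at most $(q-1)(k+1)$ elements.
- $S_k+u$ is dependent. Each $T_j$ contains at most $k$ such elements, since any $k+1$ of them would include one that augments $S_k$. This accounts for at most $qk$ elements.

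The total is $q-1+(2q-1)k$. So if $i\ge q+(2q-1)k$, some $u\in\{u_1,\dots,u_i\}$ is within reach, and the greedy choice gives

$$w_i\le f(u|A)\le f(u|S_k)\le g_{k+1}.$$

Thus the first $q-1$ numbers $w_i$ are at most $\theta$, the next $2q-1$ are at most $g_1$, the next $2q-1$ are at most $g_2$, and so on. Summing (1) over the disjoint sets $T_j$ gives

$$\sum_j f(T_j)\le qf(A)+\sum_iw_i\le qf(A)+(q-1)\theta+(2q-1)f(A).\qquad\square$$

For $q=1$, inequality (3) reads $f(T_1)\le2f(A)$, whatever the value of $\theta$. This recovers the bound of [6] that single-block greedy has ratio $1/2$ on a matroid, since the final singleton comparison cannot lower the value. By Theorem 1, the minimum block value $\tau$ returned by Algorithm 1 therefore satisfies

$$\tau\le OPT\le(m+1)\,\tau. \tag{4}$$

### 5.2 Proof for the Matroid Constraint Case

With $\beta=(1-e^{-1})/5$, the following is Alg. 7 of [1]. We have made the case $|G|\ge m$ explicit.

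> **Algorithm 2: Matroid Round-Robin Greedy** (parameters $\beta,\delta$)
>
> Compute $\tau$ by Algorithm 1. Let $H=\lceil\log_{1+\delta}(m+2)\rceil$, and write $\theta_i=\beta(1+\delta)^i\tau$. Set $low=0$ and $high=H$. While $low\le high$:
>
> 1. Let $i=\lfloor(low+high)/2\rfloor$ and $G=\{v\in V:f(v)>\theta_i\}$.
> 2. Make $\min\{|G|,m\}$ singleton blocks from $G$. If $|G|<m$, obtain the other blocks from $RR(V\setminus G,\,m-|G|)$.
> 3. If every block has value at least $\theta_i$, *accept* $i$: store the blocks and set $low=i+1$. Otherwise *reject* $i$: set $high=i-1$.
>
> Return the best stored solution.

**Theorem 2 (Round-Robin under a Matroid).** *For any matroid, $0<\beta\le1/4$ and $\delta>0$, Algorithm 2 returns disjoint independent blocks with*

$$\min_jf(A_j)\ \ge\ \min\Big\{\beta,\ \frac1{4(1+\delta)}\Big\}\,OPT. \tag{5}$$

*Its running time is $O\big(n^2(\log\log m+\log\frac1\delta)\big)$, with each logarithmic term read as at least 1. In particular:*

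- *For $\beta=(1-e^{-1})/5$, the ratio is at least $(1-e^{-1})/5$ when $\delta\le0.97$, and at least $(1-e^{-1})/(5(1+\delta))$ for every $\delta$.*
- *For $\beta=1/4$, the ratio is at least $1/(4(1+\delta))$.*

*Proof.* First, an index $i$ with $\theta_i\le OPT/4$ is never rejected. The singleton blocks exceed $\theta_i$ by construction. If $q=m-|G|$ is positive, then at least $q$ optimal blocks avoid $G$. Applying Lemma 1 to $q$ of them shows that every round-robin block $A$ satisfies

$$4q\,\theta_i\le q\,OPT\le(q-1)\theta_i+(3q-1)f(A).$$

Hence $f(A)\ge\theta_i$.

Now let $i$ be the final value of $high$, so that $low=i+1$. Index $0$ is never rejected, because $\theta_0\le OPT/4$ by (4). Therefore $i\ge0$, index $i$ was accepted, and the output has value at least $\theta_i$.

- If $i=H$, then $\theta_i\ge\beta(m+2)\tau\ge\beta\,OPT$ by (4).
- Otherwise $i+1$ was rejected, so $(1+\delta)\theta_i>OPT/4$.

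This proves (5). The special cases follow because $(1-e^{-1})/5<0.1265<1/(4\cdot1.97)$.

The search tests $O(\log(H+1))=O(\log\log m+\log\frac1\delta)$ indices. Each test takes time $O(n^2)$, as does the computation of $\tau$. □

**Remark (Large $\delta$).** The exact ratio $\beta=(1-e^{-1})/5$ does require some restriction on $\delta$. Take $m=2$, $f(S)=|S|$, and the graphic matroid of $K_4$ with a path of five doubled edges attached. Two disjoint spanning trees give $OPT=8$. Algorithm 1 may split the doubled edges and then give one block a three-edge star of $K_4$. This leaves a triangle for the other block, so $\tau=7$. For $\delta=9$ we have $H=1$, $\theta_0<1$ and $\theta_1>8$. Algorithm 2 then returns two singletons, each of value $1<8\beta$.

## 6 Conclusion

Both guarantees of [1] follow from counting. For Min-Block Greedy, the last elements of $m-1$ blocks cannot meet all $m$ optimal blocks. For Round-Robin Greedy on $q$ blocks, at most $q-1$ elements of the optimal blocks are out of a block's reach at its first turn, and this bound grows by only $2q-1$ per round.
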